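\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sc}{{\mathcal{S}^c}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\bi}{\bm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The $K$-th Root Law: Worst-Case Speed of the\\ Strong Converse for $K$-User Multiple-Access\\ Channels with an Integrable Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On two-user finite-alphabet and Gaussian multiple-access channels (MACs), codes of blocklength $n$ and fixed average error probability $\eps$ exceed the sum capacity by at most $O(n^{-1/2})$. This paper shows that this square-root law is not a general property of memoryless MACs: with $K$ users, the worst-case exponent is $1/K$. We consider stationary memoryless MACs without cost constraints whose transition densities lie below an envelope of finite mass $\Lambda$. This class contains every such MAC with a finite output alphabet, whatever its input alphabets. We prove a bound on the information spectrum, without wringing, and show that every code is within $7K\Lambda^{1-1/K}(L/n)^{1/K}$ of the capacity region, provided that $L\equiv\log\frac1{1-\eps}\le n\Lambda$. For every $K\ge3$ we then construct one channel in the class, with countably infinite alphabets, on which the best sum rate exceeds the sum capacity by $n^{-1/K+o(1)}$ for every $0<\eps<1$. On this channel the sum capacity is approached from above even by codes with vanishing error probability, and the exponent of correct decoding at a small excess rate $\gamma$ is $\gamma^{K+o(1)}$. For $K\ge3$, finite-alphabet channels chosen according to $n$, $\eps$ and $\Lambda$ show that the converse is tight in all three parameters, up to a logarithmic factor, when $\Lambda\ge2(K+2)$ and the bound is small compared with $\eps$.
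\end{abstract}

\begin{center}
\textbf{Index Terms}
\end{center}
\begin{quote}\small
Information spectrum, multiple-access channel, strong converse, second-order coding rate, correct-decoding exponent, general alphabets
\end{quote}

%% ====================================================================
\section{Introduction}\label{sec:intro}

\subsection{Background}

Let $R^*(n,\eps)$ be the best sum rate of a multiple-access channel (MAC) at blocklength $n$ and average error probability $\eps$, and let $\sfC$ be the sum capacity. The strong converse implies that $R^*(n,\eps)\le\sfC+o(1)$ for every $\eps<1$. For a single-user finite-alphabet channel, the sharper statement
\begin{equation}\label{eq:sqrt}
R^*(n,\eps)\le\sfC+O(n^{-1/2})
\end{equation}
is classical \cite{Str62}, \cite{PPV10}. We call \eqref{eq:sqrt} the \emph{square-root law}. It must hold if a channel is to have a finite dispersion.

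For the MAC, progress toward \eqref{eq:sqrt} took four decades. The obstacle is that the correctly decoded message tuples need not form a product set, so that the inputs become dependent when one conditions on correct decoding. Dueck \cite{Dueck81} and Ahlswede \cite{Ahl82} removed this dependence by wringing, and Ahlswede's proof gives the remainder $O(n^{-1/2}\log n)$ for two users and finite alphabets. Han and Yagi extended that proof to $K$ users \cite{HY-II}, and Fong and Tan obtained $O(\sqrt{(\log n)/n})$ for the Gaussian MAC \cite{FT16}. Kosut \cite{Kos22} reached \eqref{eq:sqrt} for two-user channels under regularity conditions, which hold in the finite-alphabet and Gaussian cases. Exact coefficients of $n^{-1/2}$ have since been found for two users, by Tan at the corner points of the Gaussian MAC \cite{Tan26} and by Yavas and Tan for a broad class of finite-alphabet MACs \cite{YT26}.

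Han and Yagi \cite{HY-III} recently derived the strong converse for the $K$-user Gaussian MAC from a bound on the upper tail of the information spectrum, valid for all independent inputs that meet the power constraints. Their argument depends on the quadratic form of the Gaussian density, through which the users interact only in pairs. They asked whether an elementary bound of this kind exists for other MACs, such as general discrete memoryless MACs, and whether the method can be carried to second order.

In all of the results above, the power of $n$ in the remainder does not depend on the number of users. The present paper answers the first question of \cite{HY-III} affirmatively for memoryless MACs with an integrable envelope, with a bound whose remainder is of order $n^{-1/K}$. Our main result is that this exponent is the true one. Thus, for three or more users, no method can establish \eqref{eq:sqrt} for the whole class.

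\subsection{Contributions and Organization}

All channels below are stationary and memoryless and have no cost constraint. We write $L=\log\frac1{1-\eps}$.
\begin{itemize}
\item Sec.~\ref{sec:model} defines MACs with an envelope of mass $\Lambda<\infty$ and states two basic lemmas. For a finite output alphabet $\cZ$ one may take $\Lambda=|\cZ|$.
\item Sec.~\ref{sec:spectrum} proves that on such a channel, for every independent input and $0<\gamma\le1$, the information densities exceed their single-letter bounds by $\gamma$ with probability at most $\exp(-n\gamma^K/((6K)^K\Lambda^{K-1}))$ (Theorem~\ref{thm:spectrum}).
\item Sec.~\ref{sec:converse} shows that every code with $L\le n\Lambda$ is within $7K\Lambda^{1-1/K}(L/n)^{1/K}$ of the capacity region (Theorem~\ref{thm:converse}). For $K=2$ this is the square-root law, with no assumption on the input alphabets.
\item Sec.~\ref{sec:channels} introduces a family of discrete channels, bounds their sum capacity, and constructs codes for them.
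\item Sec.~\ref{sec:main} contains the main results, all for $K\ge3$. One fixed channel with countably infinite alphabets and finite $\Lambda$ satisfies
\[
R^*(n,\eps)=\sfC+n^{-1/K+o(1)}\qquad\mbox{for every }0<\eps<1
\]
(Theorem~\ref{thm:single} and Corollary~\ref{cor:single}). Finite-alphabet channels that depend on $(n,\eps,\Lambda)$ attain the bound of Theorem~\ref{thm:converse} up to a logarithmic factor, when $\Lambda\ge2(K+2)$ and the bound is small compared with $\eps$ (Theorem~\ref{thm:finite}). Among finite-alphabet MACs with $\omega$ output symbols, the worst-case blocklength at which the strong converse takes effect is $\omega^{K-1}$, up to a factor of order $\log\omega$ (Corollary~\ref{cor:onset}).
\item Sec.~\ref{sec:discussion} discusses the sources of the ideas and the scope of the results.
\end{itemize}
Open questions are collected in Sec.~\ref{sec:conc}.

\subsection{How to Read This Paper}

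The converse (Secs.~\ref{sec:spectrum} and \ref{sec:converse}) and the construction (Sec.~\ref{sec:channels}) are logically independent. A reader who wants only the counterexample to \eqref{eq:sqrt} needs Sec.~\ref{sec:model}-A, Sec.~\ref{sec:channels} and Theorem~\ref{thm:single}.

Both halves come from one picture. The correctly decoded tuples form a set of density about $e^{-L}$. To obtain independent inputs, we look inside this set for a \emph{box}, a product of $K$ sets of $m$ messages each. A message in the box takes part in $m^{K-1}$ tuples, all of which must be good, and this costs about $m^{K-1}L$ nats of its entropy. On the other hand, $m$ messages per user reproduce the output law only approximately, which costs up to about $\Lambda/m$ nats per channel use. The total loss of rate is
\[
\frac{m^{K-1}L}{n}+\frac{\Lambda}{m},
\]
and its minimum over $m$ is of order $\Lambda^{1-1/K}(L/n)^{1/K}$. In the channels of Sec.~\ref{sec:channels}, neither loss can be avoided.

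\subsection{Notation}

All logarithms are to base $e$, and $h(\cdot)$ is the binary entropy. We put $[1:K]\equiv\{1,\ldots,K\}$. The letter $\cS$ always denotes a nonempty subset of $[1:K]$, with complement $\Sc$; we write $X_\cS\equiv(X_k)_{k\in\cS}$ and $M_\cS\equiv\prod_{k\in\cS}M_k$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $K$. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_Q[\Phi]\le D(Q\|P)+\log\E_P[e^\Phi].
\end{equation}

%% ====================================================================
\section{The Channel Model and Two Basic Lemmas}\label{sec:model}

\subsection{Memoryless $K$-User MAC with an Integrable Envelope}

Let $K\ge2$, and let the alphabets $\cX_1,\ldots,\cX_K,\cZ$ be standard Borel spaces. The channel is a jointly measurable transition density $W(z|x)$, $x=(x_1,\ldots,x_K)$, with respect to a $\sigma$-finite measure $\nu$ on $\cZ$, and $W^n$ is its $n$-fold product.

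\begin{definition}\label{def:envelope}
A measurable function $\rho$ is an \emph{envelope} of $W$ if $W(z|x)\le\rho(z)$ for all $x$ and $z$. Its \emph{mass} is $\Lambda\equiv\int\rho\,d\nu\ge1$, and it is \emph{integrable} if $\Lambda<\infty$.
\end{definition}

For countable $\cZ$, the smallest mass is the Shtarkov sum $\sum_z\sup_xW(z|x)$ \cite{Sht87}. An integrable envelope exists if $\cZ$ is finite, if the output consists of an i.i.d.\ state together with a finite-valued symbol, or if $W$ is a Gaussian MAC with bounded input amplitudes.

An $(n,M_1,\ldots,M_K,\eps)$ code consists of encoders $[1:M_k]\to\cX_k^n$ and a decoder which, for independent uniform messages $J_1,\ldots,J_K$, recovers the whole tuple with probability at least $1-\eps$. For $0<\eps<1$, let $R^*(n,\eps)$ be the supremum of $\frac1n\log M_{[1:K]}$ over such codes, and let
\[
L\equiv\log\frac1{1-\eps},\qquad\mbox{so that}\qquad\eps\le\min\{1,L\}.
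\]

A \emph{single-letter input} is a tuple $(U,\tilde X_1,\ldots,\tilde X_K)$ in which the $\tilde X_k$ are conditionally independent given the time-sharing variable $U$. If $\tilde Z$ is the corresponding output of $W$, we put
\[
I_\cS\equiv I(\tilde X_\cS;\tilde Z|\tilde X_\Sc,U),\qquad\sfC_\cS\equiv\sup I_\cS,\qquad\sfC\equiv\sfC_{[1:K]},
\]
the supremum being over single-letter inputs. These quantities are at most $\log\Lambda$. By Carath\'eodory's theorem, every vector $(I_\cS)_\cS$ is obtained with a finite-valued $U$. The capacity region is the closure of the set of nonnegative tuples satisfying $\sum_{k\in\cS}R_k\le I_\cS$ for all $\cS$, for some single-letter input, and $\sfC$ is the sum capacity \cite{Ahl71}, \cite{Liao72}. (For general alphabets, achievability follows from \cite[Lemma~1]{HY-III} and the law of large numbers, and the converse is contained in Theorem~\ref{thm:converse} below.)

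An \emph{independent input} is a tuple of independent sequences $X_1^n,\ldots,X_K^n$, each with an arbitrary law. Its information densities are, as in \cite{Han98}, \cite{HY-III},
\begin{equation}\label{eq:density}
\iota^n_\cS\equiv\frac1n\log\frac{W^n(Z^n|X^n_{[1:K]})}{P_{Z^n|X^n_\Sc}(Z^n|X^n_\Sc)}.
\end{equation}

\subsection{The Two Basic Lemmas}

The first lemma produces the random box. The second controls a change of the noise law at one channel use. They are proved in Appendices~\ref{app:array} and \ref{app:noise}.

\begin{lemma}[Array lemma]\label{lem:array}
Let $P=P_1\times\cdots\times P_K$ be a product law on standard Borel spaces, let $D(Q\|P)<\infty$, and let $m\ge1$ be an integer. There is a random array $A=(A_{k,i})_{k\in[1:K],\,i\in[1:m]}$ with the following properties.
\begin{enumerate}
\item[(a)] Its law does not change when the entries of any one row are permuted.
\item[(b)] For every $\bi\in[1:m]^K$, the tuple $A_{\bi}\equiv(A_{1,i_1},\ldots,A_{K,i_K})$ has law $Q$.
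\item[(c)] If $X$ is the first column and $A^-$ consists of the other columns, then
\[
\E\bigl[D(P_{X|A^-}(\cdot|A^-)\,\|\,P)\bigr]\le3Km^{K-1}D(Q\|P).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Noise lemma]\label{lem:noise}
Let $\mu$ be a law on a finite input set, let $W$ be a channel on that set with an envelope of mass $\Lambda<\infty$, and let $q\equiv\sum_x\mu(x)W(\cdot|x)$. Let $I(\mu,W)$ be the mutual information. For every channel $V$ with $D(V\|W|\mu)<\infty$ and every $m\ge1$,
\[
\E_{\mu V}\Bigl[\log\frac{W(Z|X)}{q(Z)}\Bigr]\le I(\mu,W)+\frac\Lambda m+mD(V\|W|\mu),
\]
and the expectation is finite.
\end{lemma}

%% ====================================================================
\section{An Upper Bound on the Information Spectrum}\label{sec:spectrum}

\subsection{The Spectral-Sup Bound}

\begin{theorem}[Spectral-sup bound]\label{thm:spectrum}
Let $W$ have an envelope of mass $\Lambda<\infty$, and let $0<\gamma\le1$. Let $r_\cS\in[-\infty,\infty)$ be thresholds such that every single-letter input has $I_\cS+\gamma\le r_\cS$ for at least one $\cS$. Then, for every $n$ and every independent input,
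\begin{equation}\label{eq:spectrum}
\Pr\{\iota^n_\cS>r_\cS\mbox{ for all }\cS\}\le\exp\Bigl(-\frac{n\gamma^K}{(6K)^K\Lambda^{K-1}}\Bigr).
\end{equation}
In particular, the right-hand side bounds $\Pr\{\iota^n_\cS>\sfC_\cS+\gamma\}$ for each $\cS$.
\end{theorem}

The last statement is the counterpart of the Gaussian bound \cite[Lemma~4]{HY-III}. The joint form \eqref{eq:spectrum} is relevant because, for a general channel, no one input need maximize all the $I_\cS$. Both this theorem and the coding converse follow from a bound on the means of the densities under a changed law. Put
\begin{equation}\label{eq:delta}
\delta(u)\equiv\max\{\Lambda^{1-1/K}u^{1/K},\,u\};
\end{equation}
the first term is the maximum when $u\le\Lambda$.

\begin{lemma}[Means under a change of measure]\label{lem:mean}
Let $W$ have an envelope of mass $\Lambda<\infty$. Let $P$ be the joint law of an independent input $X\equiv X^n_{[1:K]}$ and its output $Z^n$, and let $\iota^n_\cS$ be the functions \eqref{eq:density} defined by $P$. Let $Q$ be another law of $(X,Z^n)$ for which
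\[
L_1\equiv D(Q_X\|P_X),\qquad L_2\equiv D(Q_{Z^n|X}\|W^n|Q_X)
\]
are finite. For every integer $m\ge1$ there is a single-letter input such that, for all $\cS$,
\begin{equation}\label{eq:mean}
\E_Q[\iota^n_\cS]\le I_\cS+\frac{3Km^{K-1}L_1+(m+1)L_2}{n}+\frac{(K+1)\Lambda}{m}.
\end{equation}
If $D(Q\|P)\le nu$ with $u>0$, there is therefore a single-letter input with
\begin{equation}\label{eq:mean2}
\E_Q[\iota^n_\cS]\le I_\cS+6K\delta(u)\qquad\mbox{for all }\cS.
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:mean}}

\paragraph*{Roadmap of the proof}
We place the transmitted tuple in the array of Lemma~\ref{lem:array}. Choosing one entry from each row at random gives an input that is exactly independent given the array (Step~1). Its output law would be a natural reference law, but it depends on the transmitted tuple. Replacing the terms responsible for this by the envelope costs only $K\Lambda/m$ per letter (Steps~2 and 3). By symmetry, the transmitted tuple behaves like a random tuple of the array, which leads to the single-letter quantities (Step~4).

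\emph{Step 1 (The single-letter input).} Apply Lemma~\ref{lem:array} to $P_X$ and $Q_X$. The entries of row $k$ are sequences in $\cX_k^n$, and we write $A_{\bi,t}$ for the tuple of $t$-th letters of $A_{\bi}$. Identify $X$ with the first column. Given $A$, draw $Z^n$ from $Q_{Z^n|X}(\cdot|X)$, so that $(X,Z^n)\sim Q$.

Let $\tau$ be uniform on $[1:n]$ and $\bm I$ uniform on $[1:m]^K$, independent of each other and of $A$. Put
\[
U\equiv(\tau,A),\qquad(\tilde X_1,\ldots,\tilde X_K)\equiv A_{\bm I,\tau}.
\]
The coordinates of $\bm I$ are independent, so this is a single-letter input. It does not depend on $\cS$.

\emph{Step 2 (Reference densities).} Fix $\cS$. Let $\mathcal I$ be the set of $\bi$ with $i_k=1$ for all $k\in\Sc$, and let $\mathcal I^-$ be the set of $\bi\in\mathcal I$ with $i_k\ge2$ for all $k\in\cS$. Put $\kappa\equiv1-(1-1/m)^{|\cS|}\le K/m$ and
\[
q_t(z)\equiv m^{-|\cS|}\sum_{\bi\in\mathcal I}W(z|A_{\bi,t}),\qquad
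\hat q_t(z)\equiv\frac{m^{-|\cS|}\sum_{\bi\in\mathcal I^-}W(z|A_{\bi,t})+\kappa\rho(z)}{1+\kappa(\Lambda-1)}.
\]
Both are probability densities, and $\hat q_t$ depends on the array only through $(X^n_\Sc,A^-)$. The set $\mathcal I\setminus\mathcal I^-$ is a fraction $\kappa$ of $\mathcal I$, and each of its terms is at most $\rho$. Hence $q_t\le e^{K\Lambda/m}\hat q_t$. With $X_t$ denoting the tuple of $t$-th letters of $X$, this gives
\begin{equation}\label{eq:split}
n\iota^n_\cS\le\sum_{t=1}^n\log\frac{W(Z_t|X_t)}{q_t(Z_t)}+\frac{nK\Lambda}m+\Phi,\qquad
\Phi\equiv\log\frac{\prod_t\hat q_t(Z_t)}{P_{Z^n|X^n_\Sc}(Z^n|X^n_\Sc)}.
\end{equation}

\emph{Step 3 (The cost of the array).} Consider the auxiliary law under which $A^-$ keeps its distribution, while $(X,Z^n)\sim P$ is independent of $A^-$. Under this law, given $(X^n_\Sc,A^-)$, the denominator in $\Phi$ is the density of $Z^n$ and the numerator is a fixed probability density. Thus $e^\Phi$ has mean at most one. By the chain rule and Lemma~\ref{lem:array}(c), the divergence of the actual law of $(A^-,X,Z^n)$ from the auxiliary law is at most $3Km^{K-1}L_1+L_2$. By \eqref{eq:DV},
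\begin{equation}\label{eq:Phi}
\E[\Phi]\le3Km^{K-1}L_1+L_2.
\end{equation}

\emph{Step 4 (Symmetrization).} Let $V_t(\cdot|x)$ be the law of $Z_t$ under $Q$ given the entire input $X=x$. For $\bi\in[1:m]^K$, let $q_{t,\bi}$ be the average of $W(\cdot|A_{\bi',t})$ over those $\bi'$ that agree with $\bi$ on $\Sc$, and put
\[
\psi_t(A,\bi)\equiv\int V_t(dz|A_{\bi})\log\frac{W(z|A_{\bi,t})}{q_{t,\bi}(z)}.
\]
The $t$-th summand in \eqref{eq:split} has mean $\E[\psi_t(A,(1,\ldots,1))]$. By Lemma~\ref{lem:array}(a), this equals $\E[\psi_t(A,\bm I)]$.

Now fix $A$ and $\bm I_\Sc$. Apply Lemma~\ref{lem:noise} to the uniform input $\bm I_\cS$ and the two channels $W(\cdot|A_{\bm I,t})$ and $V_t(\cdot|A_{\bm I})$, and then average over $A$ and $\bm I_\Sc$. Since $A_{\bm I}\sim Q_X$ by Lemma~\ref{lem:array}(b),
\[
\E[\psi_t(A,\bm I)]\le I(\tilde X_\cS;\tilde Z|\tilde X_\Sc,A,\tau=t)+\frac\Lambda m+m\,\E_Q\bigl[D(V_t(\cdot|X)\|W(\cdot|X_t))\bigr].
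\]
The divergence from a product law is at least the sum of the divergences of the marginals. The last expectations therefore sum to at most $L_2$, and
\begin{equation}\label{eq:sum}
\sum_{t=1}^n\E\Bigl[\log\frac{W(Z_t|X_t)}{q_t(Z_t)}\Bigr]\le nI_\cS+\frac{n\Lambda}m+mL_2.
\end{equation}
Together, \eqref{eq:split}--\eqref{eq:sum} give \eqref{eq:mean}.

\emph{Step 5 (Choice of $m$).} We have $L_1+L_2=D(Q\|P)\le nu$ and $m+1\le3Km^{K-1}$. The remainder in \eqref{eq:mean} is thus at most $3Km^{K-1}u+(K+1)\Lambda/m$. If $u\le\Lambda$, take $m=\lfloor(\Lambda/u)^{1/K}\rfloor\ge\frac12(\Lambda/u)^{1/K}$; the remainder is then at most $(5K+2)\delta(u)$. If $u>\Lambda$, take $m=1$; it is then at most $(4K+1)u$. Since $K\ge2$, both cases give \eqref{eq:mean2}.\hfill$\Box$

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Put $u\equiv\gamma^K/((6K)^K\Lambda^{K-1})$, so that $6K\delta(u)=\gamma$. Suppose that the event in \eqref{eq:spectrum} has probability greater than $e^{-nu}$, and let $Q$ be $P$ conditioned on it. Then $D(Q\|P)\le nu$. By \eqref{eq:mean2}, some single-letter input has $r_\cS<\E_Q[\iota^n_\cS]\le I_\cS+\gamma$ for every $\cS$ with finite $r_\cS$. This contradicts the hypothesis. For the last statement, set one threshold to $\sfC_\cS+\gamma$ and the others to $-\infty$.
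\end{proof}

%% ====================================================================
\section{The $K$-th Root Converse}\label{sec:converse}

\begin{theorem}[$K$-th root converse]\label{thm:converse}
Let $W$ have an envelope of mass $\Lambda<\infty$, and let $0<\eps<1$. For every $(n,M_1,\ldots,M_K,\eps)$ code there is a single-letter input such that
\begin{equation}\label{eq:converse}
\frac1n\log M_\cS\le I_\cS+7K\delta(L/n)\qquad\mbox{for all }\cS.
\end{equation}
Hence the tuple with components $\max\{\frac1n\log M_k-7K\delta(L/n),0\}$ lies in the capacity region. In particular, if $L\le n\Lambda$,
\begin{equation}\label{eq:converse-sum}
R^*(n,\eps)\le\sfC+7K\Lambda^{1-1/K}(L/n)^{1/K}.
\end{equation}
\end{theorem}

\begin{proof}
Let $P$ be the joint law of the messages, the codewords and the output, and let $Q$ be $P$ conditioned on correct decoding. Then $D(Q\|P)\le L$, and the same bound holds for the marginals on $(X,Z^n)$. By Bayes' rule,
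\[
n\iota^n_\cS=\log M_\cS+\log P(J_\cS|Z^n,J_\Sc).
\]
Under $Q$ the messages are functions of $Z^n$. Therefore $-\E_Q[\log P(J_\cS|Z^n,J_\Sc)]$ is the conditional divergence between the laws of $J_\cS$ given $(Z^n,J_\Sc)$ under $Q$ and under $P$, which is at most $L$. It follows that
\begin{equation}\label{eq:bayes}
\frac1n\log M_\cS\le\E_Q[\iota^n_\cS]+\frac Ln,
\end{equation}
and \eqref{eq:mean2} gives \eqref{eq:converse}. To check the constraint for $\cS$ on the reduced tuple, apply \eqref{eq:converse} to the set $\cS'\subseteq\cS$ of users whose reduced rates are positive, if there are any, and use $I_{\cS'}\le I_\cS$.
\end{proof}

\begin{remark}[Maximal error]\label{rem:max}
Suppose that every message tuple is decoded correctly with probability at least $1-\eps$. We can then leave the messages uniform and condition only the output on correct decoding. This gives $L_1=0$ and $L_2\le L$. By \eqref{eq:mean} and \eqref{eq:bayes}, the remainder is at most $(m+2)L/n+(K+1)\Lambda/m$, which is $O(n^{-1/2})$ for $m=\lceil\sqrt n\rceil$ and every $K$. The exponent $1/K$ is thus caused by the freedom, under the average error criterion, to give up some message tuples.
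\end{remark}

%% ====================================================================
\section{A Family of Discrete Channels}\label{sec:channels}

\subsection{Definition of the Channels}

The channels are adders modulo $B$ in which every input also carries a \emph{tag}. The adder works only if the $K$ tags form a good tuple. In that case the channel occasionally outputs a hash value of one tag in place of the sum. The parameters are balanced so that the sum rate exceeds $\log B$ if the tuple is always good and all hash values are used evenly. Independent inputs cannot meet both requirements, because the good set contains no large box. A code, however, can keep its tags fixed over the whole block and accept an error whenever they are bad.

Fix an integer $B\ge2$. Let $\sigma=\sigma(K)\le1/32$ be the positive constant chosen at the start of the proof of Lemma~\ref{lem:capacity}.

\begin{definition}\label{def:label}
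A \emph{label} is a tuple $\ell=(T,p,N,G,f)$, where $T=30r\ge2B$ for an integer $r$, $p>0$, $N$ is a positive integer, $G\subseteq[1:N]^K$ and $f:[1:N]\to[1:T]$, subject to two conditions:
\begin{enumerate}
\item[(L1)] $\pi\equiv(Kp\log T-p/2)/\log B$ is at most $\sigma$;
\item[(L2)] in every product of $K$ subsets of $[1:N]$ of size $r$ each, at least a fraction $2^{K+3}p$ of the tuples lie outside $G$.
\end{enumerate}
A nonempty finite or countable set $\cF$ of labels is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{y\ge1}\bar p(y)\le B,\qquad\bar p(y)\equiv\sup\{p_\ell:\ell\in\cF,\ T_\ell\ge y\},
\end{equation}
where the supremum of the empty set is zero.
\end{definition}

Since $T\ge2B$, we have $\pi>Kp$. The definition of $\pi$ is equivalent to
\begin{equation}\label{eq:balance}
(1-\pi)\log B+Kp\log T=\log B+\frac p2.
\end{equation}

For an admissible $\cF$ we define the channel $W_\cF$. An input of user $k$ is a triple $(\ell_k,a_k,d_k)$ consisting of a label $\ell_k\in\cF$, a tag $a_k\in[1:N_{\ell_k}]$ and a data symbol $d_k\in\Z_B$. An input tuple is \emph{$\ell$-good} if $\ell_1=\cdots=\ell_K=\ell$ and $(a_1,\ldots,a_K)\in G_\ell$. It is \emph{good} if it is $\ell$-good for some $\ell$, and \emph{bad} otherwise. For a bad tuple the output is uniform on $\Z_B$. For an $\ell$-good tuple, with the parameters of $\ell$,
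\begin{equation}\label{eq:channel}
Z=\begin{cases}
d_1+\cdots+d_K\bmod B&\mbox{with probability }1-\pi,\\
(k,f(a_k))&\mbox{with probability }p,\mbox{ for each }k\in[1:K],\\
*&\mbox{with probability }\pi-Kp.
\end{cases}
\end{equation}
An envelope is given by $\rho=1$ on $\Z_B\cup\{*\}$ and $\rho(k,y)=\bar p(y)$. Its mass outside $\Z_B$ is $\Lambda'\le(K+1)B$, and its total mass is at most $(K+2)B$. If $\cF$ is finite, so are all the alphabets.

\subsection{The Sum Capacity}

\begin{lemma}\label{lem:capacity}
For every $B\ge2$ and every admissible $\cF$, the sum capacity of $W_\cF$ is at most $\log B$.
\end{lemma}

\begin{proof}
Choose $0<\beta_0\le1/32$ so that $h(\beta^2)\le\beta/16$ for $0\le\beta\le2\beta_0$. Then choose $\sigma>0$ so that
\[
\eta\equiv\log\frac1{1-\sigma}+\sigma\log\frac{K+1}\sigma\le\beta_0\log2.
\]
In particular, $p\le\sigma\le1/32$ for every label. Let $X=(X_1,\ldots,X_K)$ have independent components. We must show that $I(X;Z)\le\log B$.

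\emph{Step 1 (Inputs that are often bad).} Let $q_0$ equal $(1-\sigma)/B$ on $\Z_B$ and $\sigma\rho/\Lambda'$ elsewhere. For a bad tuple $x$ we have $D(W_\cF(\cdot|x)\|q_0)=\log\frac1{1-\sigma}\le\eta$. For a good tuple,
\[
D(W_\cF(\cdot|x)\|q_0)\le(1-\pi)\log\frac B{1-\sigma}+\pi\log\frac{(K+1)B}\sigma\le\log B+\eta.
\]
Hence every input law, independent or not, satisfies
\begin{equation}\label{eq:crude}
I(X;Z)\le g\log B+\eta,\qquad g\equiv\Pr\{X\mbox{ is good}\}.
\end{equation}
This proves the claim if $g\le1-\beta_0$. We assume from now on that $g>1-\beta_0$.

\emph{Step 2 (Reduction to one label).} Let $\alpha_k(\ell)$ be the probability that user $k$ uses label $\ell$. By independence, $g\le\sum_\ell\alpha_1(\ell)\alpha_2(\ell)\le\max_\ell\alpha_1(\ell)$. Fix a label $\ell=(T,p,N,G,f)$ with $\alpha_1(\ell)\ge g$. Let $F$ indicate that $X$ is good but not $\ell$-good, and put
\[
\beta\equiv\Pr\{X\mbox{ is not $\ell$-good}\},\qquad\zeta\equiv\Pr\{F=1\}.
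\]
Then $\zeta\le1-\alpha_1(\ell)<\beta_0$ and $\beta=1-g+\zeta<2\beta_0$. By independence again,
\[
\zeta\le(1-\alpha_1(\ell))(1-\alpha_2(\ell))\le\beta^2.
\]
Let $W'$ be the channel that treats the tuples with $F=1$ as bad and otherwise agrees with $W_\cF$, and let $Z'$ be its output. Since $F$ is a function of $X$, we have $I(X;Z)\le H(F)+I(X;Z|F)$ and $I(X;Z'|F)\le I(X;Z')$. Using \eqref{eq:crude} on the event $F=1$, we obtain
\begin{equation}\label{eq:onelabel}
I(X;Z)\le h(\zeta)+\zeta(\log B+\eta)+I(X;Z')\le\frac\beta{16}+2\beta^2\log B+I(X;Z').
\end{equation}

\emph{Step 3 (The ideal output law).} Let $q$ equal $(1-\pi)/B$ on $\Z_B$, $p/T$ on $[1:K]\times[1:T]$, and $\pi-Kp$ at $*$. By \eqref{eq:balance}, $D(W'(\cdot|x)\|q)=\log B+p/2$ for every $\ell$-good $x$. For all other $x$ this divergence is $\log\frac1{1-\pi}\le\eta$. With $\Delta\equiv D(P_{Z'}\|q)$, it follows that
\begin{equation}\label{eq:ideal}
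I(X;Z')=\E[D(W'(\cdot|X)\|q)]-\Delta\le(1-\beta)\log B+\beta\eta+\frac p2-\Delta.
\end{equation}

\emph{Step 4 (Many tags or few tags).} We claim that
\begin{equation}\label{eq:dichotomy}
\frac p2-\Delta\le\frac\beta{16}.
\end{equation}
Let $\mu_k(a)$ be the probability that user $k$ uses label $\ell$ and tag $a$, and let $\cA_k\equiv\{a\in[1:N]:\mu_k(a)<1/(2r)\}$.

Suppose first that $\mu_k(\cA_k)\ge1/2$ for every $k$. The normalized restriction of $\mu_k$ to $\cA_k$ has no atom larger than $1/r$. It is therefore a mixture of uniform laws on sets of size $r$, these being the extreme points of the polytope of laws with atoms at most $1/r$. By independence and (L2), $\beta\ge2^{-K}\cdot2^{K+3}p=8p$. Since $\Delta\ge0$, \eqref{eq:dichotomy} holds.

Suppose next that $\mu_k(\cA_k)<1/2$ for some $k$. Let $\mu'(a)\le\mu_k(a)$ be the probability that $X$ is $\ell$-good and user $k$ has tag $a$. Then $\mu'$ has total mass $1-\beta$, and $\sum_a(\mu_k(a)-\mu'(a))\le\beta$. The tags with $\mu'(a)<\mu_k(a)/2$ consequently have $\mu'$-mass at most $\beta$. Remove these tags and those of $\cA_k$. The remaining tags have $\mu'$-mass at least $1/2-2\beta$, and each of them satisfies
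\[
\mu'(a)\ge\frac1{4r}=\frac{7.5}T\ge\frac{e^2}T.
\]
For such a tag, the symbol $z=(k,f(a))$ has $P_{Z'}(z)\ge p\mu'(a)\ge e^2q(z)$. These symbols have total probability at least $p(1/2-2\beta)$. In the identity
\[
\Delta=\sum_z\Bigl[P_{Z'}(z)\log\frac{P_{Z'}(z)}{q(z)}-P_{Z'}(z)+q(z)\Bigr],
\]
every term is nonnegative, and the term of each such symbol is at least $P_{Z'}(z)$. Hence $p/2-\Delta\le2p\beta\le\beta/16$, which proves \eqref{eq:dichotomy}.

\emph{Step 5 (Conclusion).} By \eqref{eq:onelabel}--\eqref{eq:dichotomy},
\[
I(X;Z)\le\log B-\beta\Bigl[(1-2\beta)\log B-\eta-\frac18\Bigr].
\]
The bracket is positive, because $\beta\le1/16$, $\eta\le1/32$ and $B\ge2$.
\end{proof}

\subsection{Codes Above the Sum Capacity}

\begin{lemma}\label{lem:code}
For every $K\ge3$ there is $T_0=T_0(K)$ with the following property. Suppose that $T=30r\ge\max\{T_0,2B\}$, that $(T,p)$ satisfies (L1), and that
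\begin{equation}\label{eq:cond}
\frac1{T\log^2T}\le p\le2^{-K-7}\eps,\qquad\frac nL\le\frac{r^{K-1}}{32Kp\log T}\le\frac{2n}L.
\end{equation}
Then there are labels $\ell_1,\ldots,\ell_n$ with these values of $T$ and $p$ such that, for every admissible $\cF$ containing them, the channel $W_\cF$ has
\[
R^*(n,\eps)\ge\log B+\frac p4.
\]
\end{lemma}

\begin{proof}
Below, $c_1$ and $c_2$ are positive constants depending only on $K$, and $T_0$ is taken large enough for each of the finitely many estimates that need it.

\emph{Step 1 (Sizes).} By \eqref{eq:cond}, $np\ge Lr^{K-1}/(64K\log T)$. Since $K\ge3$ and $L\ge\eps\ge p\ge1/(T\log^2T)$, this implies
\begin{equation}\label{eq:np}
np\ge L,\qquad np\ge\frac{c_1T}{\log^3T}.
\end{equation}
Put
\[
b\equiv\frac{np}{12(K+1)},\qquad N\equiv\bigl\lceil e^{np\log T-3b}\bigr\rceil,\qquad M_0\equiv\bigl\lceil e^{n(1-\pi)\log B-3b}\bigr\rceil.
\]
Both exponents are positive, and $b\ge\log2$. Therefore
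\begin{equation}\label{eq:sizes}
np\le\log N\le np\log T-2b,\qquad\log M_0\le n(1-\pi)\log B-2b.
\end{equation}

\emph{Step 2 (A dense good set).} We find a set $G$ that satisfies (L2) and $|G|\ge e^{-L/2}N^K$. Put each tuple of $[1:N]^K$ into $G$ independently with probability $e^{-L/4}$. With $\theta\equiv\max\{1,L\}$,
\begin{equation}\label{eq:mgf}
e^{-L/4}+(1-e^{-L/4})e^{-\theta}\le e^{-L/8}.
\end{equation}
Indeed, for $L\le1$ the left-hand side is at most $1-L(1-e^{-1/4})(1-e^{-1})\le1-L/8$. For $L\ge1$ and $v\equiv e^{-L/8}$, \eqref{eq:mgf} is equivalent to $(1+v)v^7\le1$, which holds because $v^7\le e^{-7/8}<1/2$.

Fix a product of $K$ sets of size $r$, and let $Y$ be the number of its tuples outside $G$. By \eqref{eq:mgf}, $\E[e^{-\theta Y}]\le e^{-Lr^K/8}$. Since $2^{K+3}p\,\theta\le\eps\theta/16\le L/16$, Markov's inequality gives
\[
\Pr\{Y<2^{K+3}p\,r^K\}\le e^{-Lr^K/16}.
\]
There are at most $N^{Kr}$ such products, and $Lr^{K-1}\ge32K\log N$ by \eqref{eq:cond} and \eqref{eq:sizes}. Hence (L2) fails with probability at most $N^{-Kr}<1/2$.

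A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{KB80}. So some $G$ satisfies both (L2) and $|G|\ge e^{-L/4}N^K-1$. This set is large enough, since \eqref{eq:np} and \eqref{eq:sizes} give
\[
(e^{-L/4}-e^{-L/2})N^K\ge\frac L4e^{-L/2}N^K\ge\frac p4e^{np}\ge1.
\]

\emph{Step 3 (The code).} Draw the values $f_t(a)$, $t\in[1:n]$, $a\in[1:N]$, uniformly from $[1:T]$, and the symbols $d_t(j)$, $t\in[1:n]$, $j\in[1:M_0]$, uniformly from $\Z_B$, all independently. For every outcome, $\ell_t\equiv(T,p,N,G,f_t)$ is a label. User~1 has the message $(a_1,j)\in[1:N]\times[1:M_0]$ and sends $(\ell_t,a_1,d_t(j))$ at time $t$. User $k\ge2$ has the message $a_k\in[1:N]$ and sends $(\ell_t,a_k,0)$. By \eqref{eq:balance},
\[
\log(M_0N^K)\ge n\Bigl(\log B+\frac p2\Bigr)-3(K+1)b=n\Bigl(\log B+\frac p4\Bigr).
\]
For each $k$, the decoder looks for the unique tag $a$ such that $f_t(a)=y$ whenever $Z_t=(k,y)$. It also looks for the unique $j$ such that $d_t(j)=Z_t$ whenever $Z_t\in\Z_B$.

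\emph{Step 4 (Error probability).} Fix messages with $(a_1,\ldots,a_K)\in G$. The true messages pass the decoder's tests. Let $n_k$ be the number of outputs of the form $(k,y)$, and let $n_0$ be the number of outputs outside $\Z_B$. These counts are binomial with means $np$ and $n\pi$, and the corresponding sets of times are independent of the codebooks.

If $n_k\ge np-b/\log T$, then by \eqref{eq:sizes} a wrong tag of user $k$ passes its test with probability at most $NT^{-n_k}\le e^{-b}$. If $n_0\le n\pi+b/\log B$, a wrong $j$ passes with probability at most $M_0B^{-(n-n_0)}\le e^{-b}$. By the Chernoff bound, a binomial variable of mean $\lambda$ deviates by more than $s\le\lambda$ in a given direction with probability at most $e^{-s^2/(3\lambda)}$. Since $\pi\log^2B\le Kp\log^2T$, each of the $K+1$ conditions on the counts fails with probability at most $\exp(-b^2/(3Knp\log^2T))$. The error probability for these messages, averaged over the codebooks, is thus at most
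\[
2(K+1)\exp\Bigl(-\frac{c_2np}{\log^2T}\Bigr)\le\frac1{T\log^2T}\le\frac\eps2\le1-e^{-L/2},
\]
where the first inequality follows from \eqref{eq:np}.

Fix codebooks for which this bound holds on average over the messages whose tags lie in $G$. The overall probability of correct decoding is then at least $e^{-L/2}\cdot e^{-L/2}=1-\eps$.
\end{proof}

%% ====================================================================
\section{Sharpness of the $K$-th Root Law}\label{sec:main}

\subsection{One Channel for All Blocklengths}

\begin{theorem}[Failure of the square-root law]\label{thm:single}
For every $K\ge3$ there are a constant $c>0$ and a stationary memoryless $K$-user MAC with countably infinite alphabets such that the following hold.
\begin{enumerate}
\item[(a)] The channel has an envelope of mass at most $2(K+2)$.
\item[(b)] Its capacity region is the set of nonnegative tuples with $R_1+\cdots+R_K\le\log2$.
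\item[(c)] For all $n$ and $0<\eps<1$ such that $\xi\equiv(L/n)^{1/K}\le c\eps$,
\begin{equation}\label{eq:single}
\frac{c\,\xi}{\log^2(1/\xi)}\le R^*(n,\eps)-\log2\le14K(K+2)\,\xi.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $B=2$ and $p(T)\equiv1/(T\log^2T)$. Let $T_1\ge\max\{T_0,60\}$ be so large that $(T,p(T))$ satisfies (L1) for all $T\ge T_1$. Let $\cF$ be the countable set of all labels with $T\ge T_1$ and $p=p(T)$. It is admissible, because
\[
\sum_{y\ge1}\bar p(y)\le T_1p(T_1)+\sum_{y>T_1}p(y)\le\frac1{\log^2T_1}+\frac1{\log T_1}\le2.
\]
Our channel is $W_\cF$, and (a) follows.

By Lemma~\ref{lem:capacity}, $\sfC\le\log2$. For every $T=30r\ge T_1$ there is a label with $N=1$ whose only tag tuple is good, since (L2) is then vacuous. With this label, any single user sees a binary erasure channel of capacity $(1-\pi)\log2$. As $T\to\infty$ we have $\pi\to0$, and time sharing gives (b).

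The upper bound in (c) follows from \eqref{eq:converse-sum}. For the lower bound, let $T=30r$ and
\[
\varphi(r)\equiv\frac{r^{K-1}}{32Kp(T)\log T}\asymp T^K\log T.
\]
Choose the least $r$ with $\varphi(r)\ge n/L=\xi^{-K}$. If $c$ is small, then $r$ is large, so that $T\ge T_1$ and $\varphi(r)\le2\varphi(r-1)<2n/L$. It follows that
\[
T\asymp\xi^{-1}(\log(1/\xi))^{-1/K},\qquad p(T)\asymp\xi\,(\log(1/\xi))^{-2+1/K}.
\]
For small $c$, the hypothesis $\xi\le c\eps$ then gives $p(T)\le2^{-K-7}\eps$. Thus Lemma~\ref{lem:code} applies. Its labels belong to $\cF$, so $R^*(n,\eps)\ge\log2+p(T)/4$. Decreasing $c$ if necessary, we obtain \eqref{eq:single}.
\end{proof}

\begin{corollary}\label{cor:single}
The channel of Theorem~\ref{thm:single} has the following properties.
\begin{enumerate}
\item[(a)] For every fixed $0<\eps<1$, $R^*(n,\eps)=\sfC+n^{-1/K+o(1)}$. In particular, $\sqrt n\,(R^*(n,\eps)-\sfC)\to+\infty$.
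\item[(b)] For every fixed $0<a<1/(K-1)$, $R^*(n,n^{-a})=\sfC+n^{-(1+a)/K+o(1)}$.
\item[(c)] Let $P_c(n,\gamma)$ be the supremum of the probability of correct decoding over codes with sum rate at least $\sfC+\gamma$. There are constants $c',c''>0$ such that, for every sufficiently small $\gamma>0$,
\[
c'\gamma^K\le\liminf_{n\to\infty}\frac1n\log\frac1{P_c(n,\gamma)}\le\limsup_{n\to\infty}\frac1n\log\frac1{P_c(n,\gamma)}\le c''\gamma^K\log^{2K}\frac1\gamma.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) and (b), the condition $\xi\le c\eps$ holds for large $n$; in (b) this is because $(1+a)/K>a$. Both statements then follow from \eqref{eq:single}. The first inequality of (c) follows from Theorem~\ref{thm:converse}, which gives $\gamma\le7K\delta(L/n)$. For the last inequality, choose a small $\xi$ with $c\xi/\log^2(1/\xi)=2\gamma$, so that $\xi\asymp\gamma\log^2(1/\gamma)$. Apply \eqref{eq:single} with $L=n\xi^K$, for which $\eps\to1$.
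\end{proof}

By (b), this channel admits codes whose error probability tends to zero polynomially while their sum rate exceeds the sum capacity at every large blocklength, by an amount much larger than $n^{-1/2}$.

\subsection{Finite Alphabets}

\begin{theorem}[Sharpness in $n$, $\eps$ and $\Lambda$]\label{thm:finite}
For every $K\ge3$ there is $c>0$ with the following property. Let $\Lambda\ge2(K+2)$, $n\ge1$ and $0<\eps<1$ satisfy
\[
\xi\equiv\Lambda^{1-1/K}(L/n)^{1/K}\le c\eps.
\]
Then there is a stationary memoryless $K$-user MAC with finite alphabets, depending on $(n,\eps,\Lambda)$, that has an envelope of mass at most $\Lambda$ and satisfies
\[
\frac{c\,\xi}{(\log(\Lambda/\xi))^{1/K}}\le R^*(n,\eps)-\sfC\le7K\xi.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:converse}. Put $B\equiv\lfloor\Lambda/(K+2)\rfloor\ge2$, so that $Bn/L\asymp(\Lambda/\xi)^K$. With $T=30r$, choose the least $r$ such that
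\[
\frac{r^{K-1}T}{32K\log T}\ge\frac{Bn}L,
\]
and put $p\equiv B/T$. If $c$ is small, then $r$ is large, and the minimality of $r$ gives the second condition of \eqref{eq:cond}, as in the proof of Theorem~\ref{thm:single}. Hence
\[
T\asymp\frac\Lambda\xi\Bigl(\log\frac\Lambda\xi\Bigr)^{1/K},\qquad p\asymp\xi\Bigl(\log\frac\Lambda\xi\Bigr)^{-1/K}.
\]
For small $c$ we get $p\le2^{-K-7}\eps$, and in particular $T\ge2B$. Also $p\ge1/(T\log^2T)$. Finally, (L1) holds for small $c$, because
\begin{equation}\label{eq:pi}
\pi\le Kp\,\frac{\log T}{\log B}\le Kp\Bigl(1+\frac{\log(1/p)}{\log2}\Bigr).
\end{equation}
Let $\cF$ consist of the labels given by Lemma~\ref{lem:code}. It is finite, and it is admissible since $pT=B$. Lemmas~\ref{lem:capacity} and \ref{lem:code} give $R^*(n,\eps)-\sfC\ge p/4$.
\end{proof}

Some restriction of the form $\xi\le c\eps$ is needed in Theorems~\ref{thm:single} and \ref{thm:finite}, since Fano's inequality gives $R^*(n,\eps)-\sfC\le(\eps\sfC+n^{-1}\log2)/(1-\eps)$.

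\begin{corollary}[Onset of the strong converse]\label{cor:onset}
Let $K\ge3$ and $0<\eps<1$. There are $\gamma,c',c''>0$, depending only on $K$ and $\eps$, such that the following hold for all large integers $\omega$.
\begin{enumerate}
\item[(a)] Every stationary memoryless $K$-user MAC with at most $\omega$ output symbols has $R^*(n,\eps)<\sfC+\gamma$ for all $n\ge c'\omega^{K-1}$.
\item[(b)] Some such MAC with finite input alphabets has $R^*(n,\eps)\ge\sfC+\gamma$ at a blocklength $n\ge c''\omega^{K-1}/\log\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $0<p\le2^{-K-7}\eps$ so small that the right-hand side of \eqref{eq:pi} is at most $\sigma$, and put $\gamma\equiv p/4$. Part (a) follows from \eqref{eq:converse-sum} with $\Lambda=\omega$. For (b), let $T=30r$ be the largest multiple of $30$ with $(K+1)T\le\omega$, and put
\[
B\equiv\lceil pT\rceil,\qquad n\equiv\Bigl\lfloor\frac{Lr^{K-1}}{32Kp\log T}\Bigr\rfloor.
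\]
For large $\omega$, \eqref{eq:pi} and all the hypotheses of Lemma~\ref{lem:code} hold. Its labels form an admissible set, and the resulting channel has $B+1+KT\le\omega$ output symbols. Lemmas~\ref{lem:capacity} and \ref{lem:code} complete the proof.
\end{proof}

%% ====================================================================
\section{Discussion}\label{sec:discussion}

\begin{remark}[Relation to wringing and to \cite{HY-III}]
Wringing \cite{Dueck81}, \cite{Ahl82}, \cite{Kos22} restricts a code until its input letters are nearly independent, and it then needs a continuity estimate for the mutual information. Lemma~\ref{lem:mean} produces inputs that are exactly independent given $U$, so the input alphabets play no role. As in \cite{HY-III}, the information density is compared with a reference output law adapted to the code. There the reference is built from the second moments of the input, following the decomposition of \cite{Tan26}. Here it is built from a random array of codewords. The Gaussian MAC with unbounded inputs has no integrable envelope, so our results do not contain those of \cite{FT16} or \cite{HY-III}.
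\end{remark}

\begin{remark}[Sources of the converse argument]
Conditioning on correct decoding is the change-of-measure method of Gu and Effros \cite{GE09} and of Tyagi and Watanabe \cite{TW20}. Conditionally independent copies were used for information inequalities by Zhang and Yeung \cite{ZY98}. Their iteration in Lemma~\ref{lem:array} is an entropy version of the counting argument by which Erd\H{o}s found boxes in dense hypergraphs \cite{Erd64}. Extracting a mixture of product models from a symmetric array is also the idea behind the convergence of the inflation hierarchy in causal inference \cite{NW20}. The present proof combines these tools with the bound on a single column in Lemma~\ref{lem:array}(c) and with the reference densities $\hat q_t$.
\end{remark}

\begin{remark}[Relation to \cite{NELH14}]
Noorzad, Effros, Langberg and Ho \cite{NELH14} used a random matrix of good and bad entries, with no large mostly good submatrix, to construct two-user MACs that benefit greatly from a cooperation facilitator. They bounded the sum capacity by decomposing the inputs into uniform laws. Our set $G$ and the first case of Step~4 in the proof of Lemma~\ref{lem:capacity} are $K$-user versions of these devices. In \cite{NELH14} a good input pair is revealed in full, and the capacities and envelope masses grow along the sequence of channels. Here the tags are revealed only through rare hash values, and \eqref{eq:balance} ties all labels to the same value $\log B$. This is what allows infinitely many scales to coexist in one channel with finite $\Lambda$.
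\end{remark}

\begin{remark}[Scope of the counterexample]
The failure of \eqref{eq:sqrt} is not caused by heavy tails. Under every input law, the single-letter information density $i$ satisfies $\E[e^{|i|}]\le\Lambda+1$ (Appendix~\ref{app:noise}). Moreover, if the users in Theorem~\ref{thm:single} are merged into two cooperating groups, the envelope is unchanged, and the resulting two-user channel obeys \eqref{eq:sqrt} by Theorem~\ref{thm:converse}. On the other hand, we do not claim that a fixed finite-alphabet MAC violates \eqref{eq:sqrt}. The channels of Theorem~\ref{thm:finite} and Corollary~\ref{cor:onset} depend on the blocklength and have very large input alphabets. They show that, for $K\ge3$, the constant in a square-root converse for finite alphabets cannot depend only on $K$, $\eps$ and $\Lambda$.
\end{remark}

%% ====================================================================
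\section{Concluding Remarks}\label{sec:conc}

For stationary memoryless $K$-user MACs with an integrable envelope and no cost constraint, codes with fixed average error probability lie within $O(n^{-1/K})$ of the capacity region. For every $K\ge3$, a discrete channel with countably infinite alphabets attains this order up to logarithmic factors. The square-root law therefore holds throughout this class for two users and fails within it for three or more.

We leave two questions open. The first is the exact power of the logarithm in the worst case. The second is whether \eqref{eq:sqrt} holds for every fixed MAC with a finite output alphabet and arbitrary input alphabets. Theorem~\ref{thm:converse} applies to such channels, but the construction of Theorem~\ref{thm:single} needs infinitely many output symbols.

%% ====================================================================
\appendices
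\section{Proof of Lemma~\ref{lem:array}}\label{app:array}

Put $m'\equiv m+\lfloor m/K\rfloor$. We first build an array with $m'$ columns. By the \emph{divergence of an array} we mean the divergence of its law from the law under which all entries are independent and those of row $k$ have law $P_k$.

Start with one entry in each row and joint law $Q$. For $k=1,\ldots,K$ in turn, replace the single entry of row $k$ by $m'$ copies. Given all the other rows, the copies are independent, and each has the conditional law of the replaced entry. Each copy, taken together with the other rows, has the same joint law as the previous array. Thus every choice of one entry per row still has law $Q$.

Before step $k$, write the divergence of the array as $d'+d''$, where $d'$ is the divergence of the other rows and $d''$ is the conditional divergence of the entry of row $k$. After the step it is $d'+m'd''\le m'(d'+d'')$. The final array therefore has divergence at most $(m')^KD(Q\|P)$. Now permute the entries of each row by an independent uniform permutation. This ensures (a), preserves (b), and by convexity does not increase the divergence.

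Let $d_i$ be the conditional divergence of column $i$ from $P$, given columns $1,\ldots,i-1$. By the chain rule, $\sum_{i=1}^{m'}d_i\le(m')^KD(Q\|P)$. The columns are exchangeable, and further conditioning does not decrease the divergence from a fixed law. Hence $0\le d_1\le\cdots\le d_{m'}$, and
\[
d_m\le\frac{(m')^K}{m'-m+1}D(Q\|P)\le\frac{(1+1/K)^Km^K}{m/K}D(Q\|P)\le3Km^{K-1}D(Q\|P).
\]
Keep the first $m$ columns. Properties (a) and (b) are inherited, and by exchangeability the left-hand side of (c) equals $d_m$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $i\equiv\log(W(Z|X)/q(Z))$. Since $W\le\rho$,
\[
\E_{\mu W}[e^i]=\int_{q>0}\frac{\sum_x\mu(x)W(z|x)^2}{q(z)}\,d\nu(z)\le\Lambda,\qquad\E_{\mu W}[e^{-i}]\le1.
\]
Hence $\E_{\mu W}[e^{|i|}]\le\Lambda+1$, and $|i|$ is integrable under $\mu V$ by \eqref{eq:DV}. For $s\equiv1/m\le1$, the exponential series gives $e^{si}\le1+si+s^2(e^{|i|}-1)$. Therefore
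\[
\log\E_{\mu W}[e^{si}]\le sI(\mu,W)+s^2\Lambda.
\]
Apply \eqref{eq:DV} with $\Phi=si$ and divide by $s$.\hfill$\Box$

\end{document}
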